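\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}_\mu}}
\newcommand{\Ent}{\mathop{\mathbf{Ent}_\mu}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title[Lift zonoid order: short proofs]{Short proofs of functional inequalities related to the lift zonoid order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kulik and Tymoshkevych proved that the divergence of a matrix weight is dominated by a Gaussian measure in the lift zonoid order exactly when a weighted functional shift inequality holds. They also showed that this implies an inverse log-Sobolev inequality and, for Lipschitz weights, is equivalent to a shift inequality along flows. We give a short self-contained proof with the same constants. The inverse log-Sobolev inequality comes from integrating one linear inequality over level sets. We also give an elementary proof of their direct log-Sobolev inequality for a measure with a density on $\R$, assuming only that the weight $K$ is continuous and that its divergence $v$ is differentiable with $Kv'\geq\alpha>0$.
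\end{abstract}

\maketitle

\section{Introduction}

The \emph{lift zonoid} of a probability measure records the masses and first moments of all its parts. Koshevoy and Mosler \cite{KM97}, \cite{KM98} introduced this convex set and used inclusion between lift zonoids to order measures. Kulik and Tymoshkevych \cite{KT} recognized Bobkov's \emph{shift inequality} \cite{Bo} as an instance of this order. Their main result, Theorem 2 in \cite{KT}, extends the connection to weighted gradients and to flows of Lipschitz vector fields, and derives a weighted \emph{inverse log-Sobolev inequality}. The longest part of the proof concerns this last inequality. Following Barthe, Cordero-Erausquin and Fradelizi \cite{BCF}, it transfers the reverse Bobkov inequality from the Gaussian measure by conditioning and rearrangement, and then takes a limit using a three-term expansion of the Gaussian isoperimetric function.

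In Section \ref{s2} we prove that theorem without any of these steps. Each level set of a function gives a point of the Gaussian lift zonoid. We bound this point by a supporting hyperplane and integrate over the level, and the entropy appears at once. For the shift inequality along flows, we replace the small-step iteration of \cite{KT} by the substitution $\Phi^{-1}$, as Bakry, Gentil and Ledoux \cite{BGL} do for heat kernels. Section \ref{s3}, which can be read separately, treats the direct log-Sobolev inequality on the line, Theorem 3 in \cite{KT}. There a second derivative test and a change of variable replace the diffusion semigroup and the Bakry--\'Emery criterion \cite{BE}. This needs only a continuous weight with a differentiable divergence, so the two examples of Section \ref{s4} require no approximation of the measure. The proofs use only standard real analysis; all references are given for credit.

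\section{Weighted lift zonoids, shifts along flows, and the inverse log-Sobolev inequality}\label{s2}

Let $\mu$ be a Borel probability measure on $\R^d$. We write $\E$ for the integral with respect to $\mu$, and
$$
\Ent f=\E(f\log f)-(\E f)\log(\E f),\qquad f\geq0.
$$
The \emph{weighted lift zonoid} associated with a $\mu$-integrable function $v:\R^d\to\R^d$ is the convex set
$$
\hat Z^v(\mu)=\Big\{\big(\E g,\ \E gv\big):\ g:\R^d\to[0,1]\hbox{ Borel}\Big\}.
$$
For $v(x)=x$ it is the usual lift zonoid $\hat Z(\mu)$. By a \emph{test function} we mean a smooth function with compact support. We say that $v$ is the \emph{$\mu$-divergence} of a weight $K:\R^d\to\R^{d\times d}$, and write $v=\delta_\mu(K)$, if
\begin{equation}\label{IBP}
\E K\nabla f=\E fv\qquad\hbox{for every test function }f.
\end{equation}
When $K$ is Lipschitz and $h\in\R^d$, the vector field $K^*h$ generates a flow $\{\Psi^{K,h}_t,\ t\in\R\}$ of bi-Lipschitz homeomorphisms of $\R^d$.

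Let $\xi$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. Let $\gamma_c$, $c>0$, be the centered Gaussian measure on $\R^d$ with covariance $c^2\,\mathrm{Id}$. The \emph{Gaussian isoperimetric function} $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$, is continuous and concave on $[0,1]$. On $(0,1)$ it satisfies
$$
(\Phi^{-1})'=1/I,\qquad I'=-\Phi^{-1},\qquad I''=-1/I.
$$
For $r\in\R$ put $R_r(p)=\Phi(\Phi^{-1}(p)+r)$, extended continuously by $R_r(0)=0$ and $R_r(1)=1$.

The following is Theorem 2 in \cite{KT}, with the same labels. The standing assumption there that $\mu$ has a logarithmic gradient will not be needed.

\begin{theorem}\label{t1} Let $v=\delta_\mu(K)$ and $c>0$.

I. Conditions \textbf{A1} and \textbf{B1} below are equivalent. If $K$ is Lipschitz, they are also equivalent to \textbf{C1}.
\begin{itemize}
\item[\textbf{A1.}] $\hat Z^v(\mu)\subset\hat Z(\gamma_c)$.
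\item[\textbf{B1.}] Every test function $f:\R^d\to[0,1]$ satisfies
$$\|\E K\nabla f\|\leq cI(\E f).$$
\item[\textbf{C1.}] For every $h\in\R^d$ and every Borel set $A$,
$$
R_{-c\|h\|}(\mu(A))\leq\mu\Big(\big[\Psi^{K,h}_1\big]^{-1}(A)\Big)\leq R_{c\|h\|}(\mu(A)).
$$
\end{itemize}

II. If \textbf{A1} holds, then every test function $f\geq0$ satisfies
\begin{equation}\label{ILSI}
\|\E K\nabla f\|^2\leq2c^2\,\Ent f\,\E f.
\end{equation}
\end{theorem}

Both statements rest on one observation. For $0\leq g\leq1$, $h\in\R^d$ and $a\in\R$ we have $g(x)\big((h,x)-a\big)\leq\big((h,x)-a\big)_+$. Integrating against $\gamma_c$ gives
\begin{equation}\label{key}
(h,y)\leq ap+E\big(c\|h\|\xi-a\big)_+,\qquad(p,y)\in\hat Z(\gamma_c),
\end{equation}
with equality at the point given by the indicator of $\{x:(h,x)>a\}$.

\medskip
{\it Proof of Theorem \ref{t1}: statement I.}
Let $0<p<1$, $\|h\|=1$ and $a=-c\Phi^{-1}(p)$. The half-space above gives the point $(p,cI(p)h)$, so (\ref{key}) reads $(h,y)\leq cI(p)$. The section of $\hat Z(\gamma_c)$ at $p$ therefore lies in the centered ball of radius $cI(p)$ and contains its boundary. By convexity it is that ball. The sections at $p=0,1$ are $\{0\}$. Thus \textbf{A1} means that
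\begin{equation}\label{ball}
\|\E gv\|\leq cI(\E g)\qquad\hbox{for all Borel }g:\R^d\to[0,1].
\end{equation}

\textbf{A1} $\Leftrightarrow$ \textbf{B1}. By (\ref{IBP}), \textbf{B1} is (\ref{ball}) for test functions. With respect to any finite Borel measure, a Borel $g:\R^d\to[0,1]$ is an a.e.\ limit of $[0,1]$-valued test functions. Dominated convergence gives the equivalence.

\smallskip
Now let $K$ be Lipschitz. For $h\in\R^d$ and a test function $f:\R^d\to[0,1]$, put $b=K^*h$, $\Psi_t=\Psi_t^{K,h}$ and $f_t=f\circ\Psi_t$. We first check that
\begin{equation}\label{der}
\frac{d}{dt}\E f_t=(h,\E f_tv).
\end{equation}
The derivative $\partial_tf_t=(b,\nabla f)\circ\Psi_t$ is bounded and continuous in $(t,x)$, so the left side equals $\E\partial_tf_t$. The function $f_t$ is Lipschitz with compact support, and $f_{t+s}=f_t\circ\Psi_s$ gives $\partial_tf_t=(b,\nabla f_t)$ Lebesgue-a.e. Let $\rho_\eps$ be a standard mollifier. Since $b$ is Lipschitz,
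$$
\big(b,\nabla(f_t*\rho_\eps)\big)-(\partial_tf_t)*\rho_\eps
=\int\big(b(\cdot)-b(y),\nabla f_t(y)\big)\rho_\eps(\cdot-y)\,dy
$$
is uniformly $O(\eps)$. Applying (\ref{IBP}) to $f_t*\rho_\eps$ and letting $\eps\to0$ gives (\ref{der}).

\smallskip
\textbf{A1} $\Rightarrow$ \textbf{C1}. For $0<\eps<1/2$ let $g_t=\eps+(1-2\eps)f_t$ and $u(t)=\E g_t\in(0,1)$. Taking $g=1$ in (\ref{ball}) shows that $\E v=0$. Hence (\ref{der}) and (\ref{ball}) give
$$
\Big|\frac{d}{dt}\Phi^{-1}(u(t))\Big|=\frac{|(h,\E g_tv)|}{I(\E g_t)}\leq c\|h\|,
$$
and so $R_{-c\|h\|}(u(0))\leq u(1)\leq R_{c\|h\|}(u(0))$. Let $\eps\to0$, and then let $f\to\one_A$ a.e.\ with respect to $\mu+\mu\circ\Psi_1^{-1}$.

\smallskip
\textbf{C1} $\Rightarrow$ \textbf{B1}. Since $|\Phi''|\leq1$, Taylor's formula gives $R_r(p)\leq p+rI(p)+r^2$. Let $\|h\|=1$ and $t>0$, and note that $\Psi^{K,th}_1=\Psi_t$. Apply \textbf{C1} with the vector $th$ to the sets $\{f>s\}$ and integrate over $s\in(0,1)$. By concavity of $I$,
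$$
\frac{\E f_t-\E f}{t}\leq c\int_0^1I\big(\mu(f>s)\big)\,ds+c^2t\leq cI(\E f)+c^2t.
$$
As $t\to0$, the left side tends to $(h,\E K\nabla f)$. Take the supremum over $h$.\qed

\medskip
{\it Proof of Theorem \ref{t1}: statement II.}
Put $m=\E fv=\E K\nabla f$. If $\E f=0$ then $m=0$, so by homogeneity we may assume $\E f=1$. Fix $h\in\R^d$, and put $\sigma=c\|h\|$ and $\eta=\sigma\xi-\sigma^2/2$, so that $Ee^\eta=1$. For $s>0$, condition \textbf{A1} and (\ref{key}) with $a=\log s+\sigma^2/2$ give
$$
\big(h,\E\one_{\{f>s\}}v\big)\leq\Big(\log s+\frac{\sigma^2}{2}\Big)\mu(f>s)+E(\eta-\log s)_+.
$$
Integrate over $s\in(0,\infty)$. Fubini's theorem applies because $f$ is bounded and $v$ is integrable. Since
$$
\int_0^f\log s\,ds=f\log f-f,\qquad\int_0^\infty(\eta-\log s)_+\,ds=e^\eta,
$$
we obtain
$$
(h,m)\leq\Ent f-1+\frac{\sigma^2}{2}+Ee^\eta=\Ent f+\frac{c^2\|h\|^2}{2}.
$$
For $h=m/c^2$ this is (\ref{ILSI}).\qed

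\begin{rem}
The ingredients of statement I are known. The shape of the Gaussian lift zonoid is in \cite{KM97}, and \textbf{A1} $\Leftrightarrow$ \textbf{B1} is argued as in \cite{KT}. The Lipschitz bound for $\Phi^{-1}(u)$ is the device behind Corollary 2.2 in \cite{BGL}. The step \textbf{C1} $\Rightarrow$ \textbf{B1} shortens Bobkov's argument \cite{Bo}, as presented in \cite{KT}. The mollification is the simplest case of the commutator estimate used in \cite{DL}. It is needed only because $f_t$ may fail to be smooth.
\end{rem}

\begin{rem}
The route of \cite{KT} to statement II passes through the reverse Bobkov inequality
$$
(\E I(f))^2+c^{-2}\|\E K\nabla f\|^2\leq I(\E f)^2,
$$
applied to $\eps f$ with $\eps\to0$; see also Section 2 in \cite{BGL}. A second route, the closest to ours, can be assembled from the literature. One identifies the lift zonoid order with the convex order of one-dimensional projections \cite{KM98}, deduces a bound on the Laplace transform of $v$, and combines integration by parts with the entropy Young inequality, as in Section 2 of \cite{Wa}. The single integration above does the work of all three steps, starting from the definition of the lift zonoid. Integration over level sets is also used in \cite{BGL}, Theorem 2.3, to obtain Harnack inequalities.
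\end{rem}

\section{Direct log-Sobolev inequalities in $\R$}\label{s3}

The next statement contains Theorem 3 in \cite{KT}. That theorem also requires $K$ and the drift of an associated diffusion to be $C^\infty$, with at most linear growth and polynomially bounded derivatives.

\begin{theorem}\label{t2}
Let $\mu$ be a probability measure on $\R$ with a density $p_\mu$. Let $K$ be continuous, let $v=\delta_\mu(K)$ be differentiable, and suppose that $Kv'\geq\alpha>0$ on $\R$. Then every test function $f$ satisfies
\begin{equation}\label{LSI}
\Ent f^2\leq\frac2\alpha\E(Kf')^2.
\end{equation}
If $K$ is bounded, then every absolutely continuous $f$ with $f,f'\in L_2(\mu)$ satisfies
$$
\Ent f^2\leq\frac2\alpha\Big(\sup_xK^2(x)\Big)\E(f')^2.
$$
\end{theorem}

{\it Proof of Theorem \ref{t2}.}
The weight $K$ does not vanish. Changing the signs of both $K$ and $v$ if necessary, assume $K>0$. By (\ref{IBP}), the function $q=Kp_\mu$ has weak derivative $-vp_\mu=-(v/K)q$. Hence $q$ is a positive multiple of $\exp(-\int_0^xv/K)$, and $p_\mu$ may be taken positive and continuous. Let $F$ be the distribution function of $\mu$ and put $J=q\circ F^{-1}$ on $(0,1)$. Then
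$$
J>0,\qquad J'=-v\circ F^{-1},\qquad JJ''=-(Kv')\circ F^{-1}\leq-\alpha.
$$
Suppose that $D=\sqrt\alpha\,I-J$ is positive somewhere. Since $J>0$ and $I(0)=I(1)=0$, it attains a positive maximum in $(0,1)$. At that point
$$
D''\geq-\frac{\sqrt\alpha}{I}+\frac{\alpha}{J}=\frac{\sqrt\alpha\,D}{IJ}>0,
$$
which is impossible. So $J\geq\sqrt\alpha\,I$.

The $C^1$-diffeomorphism $T=\Phi^{-1}\circ F$ maps $\mu$ to the standard Gaussian measure $\gamma$, and $KT'=J(F)/I(F)\geq\sqrt\alpha$. Thus $w=f\circ T^{-1}$ is a compactly supported $C^1$ function with
$$
\mathbf{Ent}_\gamma w^2=\Ent f^2,\qquad\int(w')^2\,d\gamma=\E(f'/T')^2\leq\frac1\alpha\E(Kf')^2.
$$
Now (\ref{LSI}) follows from Gross's inequality $\mathbf{Ent}_\gamma w^2\leq2\int(w')^2\,d\gamma$ \cite{Gr}.

For completeness, here is Cordero-Erausquin's proof \cite{CE} of that inequality. Let $g$ be the multiple of $w^2+\eps$ with $\int g\,d\gamma=1$, and define $\theta$ by $\Phi(x+\theta(x))=\int_{-\infty}^xg\,d\gamma$. Differentiation gives
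$$
\log g=\log(1+\theta')-x\theta-\theta^2/2\leq\theta'-x\theta-\theta^2/2,
$$
and therefore
$$
(g\log g)\phi\leq(g\theta\phi)'-\Big(g'\theta+\frac{g\theta^2}{2}\Big)\phi\leq(g\theta\phi)'+\frac{(g')^2}{2g}\phi.
$$
The function $g\theta\phi$ is integrable, because $g$ is bounded and $x+\theta(x)$ maps $g\gamma$ to $\gamma$. So it tends to zero along some sequences going to $\pm\infty$. Integration gives $\mathbf{Ent}_\gamma(w^2+\eps)\leq2\int(w')^2\,d\gamma$, and we let $\eps\to0$.

Finally, let $K$ be bounded and $f,f'\in L_2(\mu)$. Since $p_\mu$ is positive and continuous, cutting off and mollifying gives test functions with $f_n\to f$ and $f_n'\to f'$ in $L_2(\mu)$. The last assertion follows from (\ref{LSI}) by Fatou's lemma along an a.e.\ convergent subsequence.\qed

\begin{rem}
In the coordinate $\int dx/K$, the bound $J\geq\sqrt\alpha\,I$ is a one-dimensional form of the Bakry--Ledoux isoperimetric inequality \cite{BL} and of Caffarelli's contraction theorem \cite{Ca}. Comparing isoperimetric profiles through a second order differential inequality is a classical method; see e.g.\ \cite{BR}.
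\end{rem}

\section{Examples}\label{s4}

Let $\mu$ have a positive continuous density $p_\mu$ on $\R$ and distribution function $F$. Propositions 2 and 3 of \cite{KT} are obtained there by approximating $\mu$ with more regular measures. Both are special cases of Theorem \ref{t2}.

\begin{ex}
Suppose that $\mu$ has a finite mean $m$, and put
$$
v(x)=x-m,\qquad K(x)=\frac1{p_\mu(x)}\int_x^\infty(y-m)p_\mu(y)\,dy.
$$
Then $K$ is continuous, $(Kp_\mu)'=-vp_\mu$ and $Kv'=K$. So both conclusions of Theorem \ref{t2} hold whenever $\alpha=\inf K>0$, the second one for bounded $K$.
\end{ex}

\begin{ex}
Put $v=\Phi^{-1}\circ F$ and $K=I(F)/p_\mu$. Then $K$ is continuous, $(Kp_\mu)'=-vp_\mu$ and $Kv'=1$, so Theorem \ref{t2} applies with $\alpha=1$. Since $v$ is standard normal under $\mu$, this pair also satisfies \textbf{A1}, and hence (\ref{ILSI}), with $c=1$.
\end{ex}

\end{document}
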